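# Inverse optimization: the shape of the optimal parameter set of inverse LP with interval coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** Let the coefficients of a linear program with nonnegative variables be selected independently from intervals. The optimal parameter set consists of the selections whose optimal value equals a given demand. We determine the topology of this set when the optimal value function is continuous. If $m$ equations contain intervals, then for every attainable demand the set is homotopy equivalent to an explicit subcomplex of the $m$-dimensional cube. Each face is tested by one linear program, and every nonempty subcomplex occurs. If, in addition, all selections have optimal solutions within a common bound, then for all but finitely many attainable demands the set is homeomorphic to a regular neighbourhood of this complex in a sphere. Under continuity, the set has at most $2^m$ components, and for fixed $m$ its homology and a rational point of each component are computable in polynomial time. When $m$ is part of the input, testing connectedness is PSPACE-complete.

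**Keywords** Inverse optimization · Interval linear programming · Optimal value function · Cubical complex

## 1 Introduction

### 1.1 The optimal parameter set: definition

Consider the linear program

$$\min c^Tx \quad\text{subject to}\quad A_ix=b_i\ \ (1\le i\le m),\qquad A_ix\ge b_i\ \ (m<i\le p),\qquad x\ge0, \tag{1}$$

where $A_i$ is the $i$-th row of $A\in\mathbb R^{p\times n}$. Every coefficient is selected from its own compact interval. A selection $\theta$ is called a *scenario*, and the scenarios form a box $\Theta$. We write $F(\theta)$ for the optimal value, with $F=\infty$ for infeasible and $F=-\infty$ for unbounded programs.

**Definition 1** Given a *demand* $f_0\in\mathbb R$, the *optimal parameter set* is $\Theta^*=\{\theta\in\Theta: F(\theta)=f_0\}$.

A coefficient is *crisp* if its interval is a single point. An equation whose coefficients are all crisp will always be written as two inequalities. Thus $m$ counts only the equations that contain a proper interval.

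### 1.2 Motivation and examples

The points of $\Theta^*$ are the designs that meet the demand. Two designs lie in the same component when one can be adjusted continuously into the other with the demand met throughout.

**Example A Networks, prices and games.** One may select capacities to obtain a prescribed maximum flow, unit prices to obtain a prescribed transportation cost, or payoffs to obtain a prescribed game value. These applications come from Černý and Hladík (2015). All of them have $m=0$.

**Example B Distance of a polytope from the origin.** Let $e$ be the all-one vector, and for $A\in[-1,1]^{m\times n}$ let

$$F(A)=\min\{e^Tu+e^Tv: Ax-u+v=0,\ e^Tx=1,\ x,u,v\ge0\}.$$

This is the $\ell_1$-distance from the origin to the convex hull of the columns of $A$. In general $\Theta^*$ is a curved set in dimension $mn$, with pieces coming from many optimal bases.

### 1.3 Problems and questions

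The main question of Černý and Hladík (2015) is what $\Theta^*$ looks like. Their Problem 3 asks for properties such as connectedness, and their Problem 5 for a usable description. They showed that $\Theta^*$ is a union of polytopes when only $b$ or only $c$ varies. When both vary, they described the part belonging to one optimal basis and left the inspection of the whole set open (their Remark 4).

We answer the topological question whenever $F$ is continuous, which is also the assumption behind their binary search. Intervals may occur in $A$, $b$ and $c$ simultaneously.

*Bibliographic remark.* Mostafaee et al. (2016) study continuity of $F$ and methods for finding one point of $\Theta^*$. Recent work treats the complexity of inverse problems with a target set of solutions (Buchheim and Duer 2025) and of extremal values under a parametric matrix (Boveroux et al. 2026). Connectedness has been studied in the space of the variables $x$, by Jansson (1997) through a graph of orthants and by Garajová and Hladík (2019) for optimal solutions. We know of no earlier determination of the topology of $\Theta^*$.

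We use the linearization of Oettli and Prager (1964) and the sign vectors of Rohn's formula for $\max F$ (Fiedler et al. 2006, Chap. 3). Sets that meet every box in a connected set appear in the theory of best approximation in the maximum norm (Berens and Hetzelt 1984; Brown 1987) and as semi-monotone sets (Basu et al. 2013). The induction in Lemma 2 and the nearest-point map in Lemma 3 follow ideas from these works.

## 2 Contribution of this paper

### 2.1 Interval data

Endpoints, centers and radii are denoted by $\underline A,\overline A,A^c,A^\Delta$, and likewise for $b$ and $c$. Let $N\ge1$ be the number of proper intervals. We identify $\Theta$ with $[-1,1]^N$ by writing the $k$-th non-crisp coefficient as

$$A^c_{ij}-\theta_kA^\Delta_{ij},\qquad b_i^c+\theta_kb_i^\Delta,\qquad\text{or}\qquad c_j^c+\theta_kc_j^\Delta .$$

Let $i(k)$ be the row containing this coefficient, the objective being row $0$. Put $E=\{1,\dots,m\}$. A *box* is a product of closed, possibly degenerate, intervals in $\Theta$.

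### 2.2 The demand complex

Each $s\in\{-1,0,1\}^m$ determines a face of the $m$-cube,

$$C_s=\{z\in[-1,1]^m: z_i=s_i\text{ whenever }s_i\ne0\},$$

and an ordinary linear program,

$$\varphi(s)=\min_{x\ge0}\left\{\overline c^{\,T}x\ \middle|\ \begin{array}{ll}\underline A_ix\ge\overline b_i&\text{if } i>m\text{ or }s_i=1,\\ \overline A_ix\le\underline b_i&\text{if }i\le m\text{ and }s_i=-1\end{array}\right\}.$$

Rows with $s_i=0$ are omitted. Passing to a smaller face adds constraints and cannot decrease $\varphi$.

**Definition 2** The *demand complex* $K(f_0)$ is the subcomplex of the cube formed by the faces $C_s$ with $\varphi(s)\ge f_0$.

We embed the $m$-cube in $\Theta$ by the affine map $\iota$, where $\iota(z)_k=z_{i(k)}$ if $i(k)\in E$, and $\iota(z)_k=1$ otherwise.

### 2.3 Main results

**Theorem 1** *Let $F:\Theta\to[-\infty,\infty]$ be continuous and let $f_0\ge\min F$. Then $\Theta^*$ is homotopy equivalent to $K(f_0)$.*

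Rohn's formula says that $K(f_0)$ is nonempty exactly when $f_0\le\max F$. Theorem 1 shows that the same kind of linear programs determine the whole homotopy type of $\Theta^*$.

A *regular neighbourhood* of a polyhedron $M$ in the sphere $\partial\Theta$ can be taken to be $\{\theta\in\partial\Theta:\operatorname{dist}_\infty(\theta,M)\le\varepsilon\}$ for small $\varepsilon>0$.

**Theorem 2** *Let $F$ be finite and continuous on $\Theta$. Assume there is $R$ such that every scenario has an optimal solution $x\le Re$. Then for all but finitely many $f_0\in[\min F,\max F]$, the set $\Theta^*$ is homeomorphic to a regular neighbourhood of $\iota(K(f_0))$ in $\partial\Theta$.*

The hypotheses of both theorems hold whenever $A$ is crisp and $F$ is finite on $\Theta$. Indeed, $F$ is then continuous and the basic solutions are uniformly bounded. They also hold in Examples A and B, provided the transportation problem is feasible.

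In Example A the complex is a point for every attainable demand. So $\Theta^*$ is contractible, and it is an $(N-1)$-ball for all but finitely many such demands.

In Example B, $\varphi(s)$ is the number of nonzero entries of $s$. Hence, for every $n$ and $0<f_0\le m$, the set $\Theta^*$ has the homotopy type of the $(m-\lceil f_0\rceil)$-skeleton of the $m$-cube. This is an $(m-1)$-sphere for $f_0\le1$, and $2^m$ points for $f_0>m-1$.

*Remark 1* Continuity cannot be weakened to continuity in each coefficient separately. For $t_1,t_2\in[0,1]$, minimize $|u_1-u_2|+|1-u_1-u_2|$ subject to $t_ix-u_i=0$ ($i=1,2$) and $x,u\ge0$. The absolute values are modelled by crisp inequalities. Then $F=|t_1-t_2|/(t_1+t_2)$ for $t\ne0$, and $F(0)=1$. For $f_0=\frac12$ the set $\Theta^*$ has two components, whereas $K(f_0)$ consists of two adjacent edges.

Both theorems are proved in Sect. 4. We first use Theorem 1 to see how complicated $\Theta^*$ can be.

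## 3 A negative result

In this section only $b$ varies. Let $W=\{y\in\mathbb R^m:A^Ty\le c\}$ be a polytope containing $0$, and consider $\min\{c^Tx:Ax=b,\ x\ge0\}$ with $b\in[-1,1]^m$. By duality, $F(b)=\max_{y\in W}b^Ty$. This function is finite and continuous, with minimum $0$. Duality also gives

$$\varphi(s)=\max\{\|y\|_1: y\in W,\ s_iy_i=|y_i|\text{ for all }i\}. \tag{2}$$

**Theorem 3** *Every nonempty subcomplex $K$ of the $m$-cube, $m\ge 1$, is the demand complex of such an instance for some $f_0\ge0$. Hence the homotopy types of nonempty optimal parameter sets with $m$ interval equations and continuous $F$ are exactly those of the nonempty subcomplexes of the $m$-cube.*

*Proof* If $K$ is the whole cube, take $W=\{0\}$ and $f_0=0$. Otherwise take $f_0=1$ and

$$W=\operatorname{conv}\big(\{0\}\cup\{t/\|t\|_1: C_t\subseteq K\}\big).$$

If $C_s\subseteq K$, the point $s/\|s\|_1$ shows that $\varphi(s)\ge1$. Conversely, if $\varphi(s)\ge1$, then $s^Ty\ge1$ for some $y\in W$. So $s^Tt\ge\|t\|_1$ for some $t$ with $C_t\subseteq K$. This means that $s_i=t_i$ whenever $t_i\neq0$, and thus $C_s\subseteq C_t\subseteq K$. The last assertion follows from Theorem 1. $\square$

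**Theorem 4** *For rational instances promised to have continuous $F$, deciding whether $\Theta^*$ is connected is PSPACE-complete. Hardness holds even if $A$ and $c$ are crisp and $F$ is finite.*

*Proof* The condition $f_0\ge\min F$ is a linear feasibility problem (Lemma 1(a) below). Each vertex and edge of $K(f_0)$ is tested by one linear program. Membership in PSPACE therefore follows from Theorem 1 and Savitch's theorem.

The *solution graph* of a formula in $m$ variables is the subgraph of the $m$-cube induced by its satisfying assignments. Deciding its connectedness is PSPACE-complete for 3-CNF formulas (Gopalan et al. 2009). We may assume that every clause $\Gamma$ has at least two literals, on distinct variables. Indeed, a clause $\ell$ can be replaced by $(\ell\vee v)\wedge(\ell\vee\neg v)$, where $v$ is another variable of the formula.

Write $y_\ell=y_i$ for the positive literal and $y_\ell=-y_i$ for the negative literal of variable $i$. Put $f_0=m-1$ and

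$$W=\Big\{y\in[-1,1]^m:\ \sum_{\ell\in\Gamma}y_\ell\ge2-|\Gamma|\ \text{ for every clause }\Gamma\Big\}.$$

Then $0\in W$. We evaluate (2).

- A satisfying assignment $s\in\{\pm1\}^m$ lies in $W$, so $\varphi(s)=m$.
- If $s\in\{\pm1\}^m$ violates $\Gamma$, every $y$ in (2) satisfies $\sum_{\ell\in\Gamma}|y_\ell|\le|\Gamma|-2$. So $\varphi(s)\le m-2$.
- The midpoint of an edge joining two satisfying assignments lies in $W$ and has norm $m-1$. So this edge belongs to $K(f_0)$.
- Faces of dimension at least two have $\varphi\le m-2$.

Thus $K(f_0)$ is the solution graph, and Theorem 1 completes the reduction. $\square$

## 4 Good news

### 4.1 Tools

We use three known facts about compact semialgebraic sets $X,X'$.

- **(T1)** A continuous semialgebraic surjection $X\to X'$ with contractible fibres is a homotopy equivalence (Smale 1957, together with Whitehead's theorem).
- **(T2)** Let $\alpha:X\to[0,\infty)$ be continuous and semialgebraic, with zero set $X_0$. For all small $\varepsilon>0$, the inclusion $X_0\to\{\alpha<\varepsilon\}$ is a homotopy equivalence. Moreover, the homeomorphism type of $\{\alpha=\varepsilon\}$ depends only on the pair $(X,X_0)$. It is called the *link* of $X_0$ in $X$ (Coste and Kurdyka 1992; Coste 2007).
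- **(T3)** For a continuous semialgebraic function on $X$, the homeomorphism type of the level set is locally constant outside finitely many values (Hardt's theorem; Bochnak et al. 1998, Sect. 9.3).

From now on $F$ is continuous. Fix $f\in\mathbb R$ and put

$$S=\{F\le f\},\qquad U=\{F\ge f\},\qquad K^>=\bigcup\{C_s:\varphi(s)>f\}.$$

Define the residuals $r_0(\theta,x)=c^Tx-f$ and $r_i(\theta,x)=b_i-A_ix$ for $1\le i\le p$. By Sect. 2.1,

$$r_i(\theta,x)=r_i(0,x)+\sum_{k:\,i(k)=i}\theta_kw_k(x), \tag{3}$$

where $w_k(x)$ is one of $A^\Delta_{ij}x_j$, $b^\Delta_i$, $c^\Delta_jx_j$. Each $w_k$ is affine, and nonnegative for $x\ge0$. In $\mathbb R^{p+1}$ consider the cones

$$Y=\{y:y_i\ge0\text{ for }i\notin E\},\qquad D=\{d\in Y:d_i=0\text{ for }i\in E\}.$$

Then $\theta\in S$ if and only if $r(\theta,x)\in-D$ for some $x\ge0$. We call such an $x$ a *witness*.

We say that $y\in Y$ *certifies* $\theta$ if $y^Tr(\theta,x)\ge1$ for all $x\ge0$. This relation is closed and semialgebraic. The certificates of a given $\theta$ form a convex set, and so do the scenarios certified by a given $y$. Finally, let

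$$O_s=\{y\in Y: s_iy_i=|y_i|\text{ for all }i\in E\}.$$

**Lemma 1** *Let $Q$ be a box.*

*(a) For every polyhedron $X\subseteq\mathbb R^n_+$, the set $P(Q,X)=\{r(\theta,x):\theta\in Q,\ x\in X\}+D$ is a convex polyhedron.*

*(b) $F>f$ on $Q$ if and only if a single $y$ certifies all points of $Q$.*

*(c) If $y$ certifies $\theta$ and $y_{i(k)}(\theta'_k-\theta_k)\ge0$ for all $k$, then $y$ certifies $\theta'$.*

*(d) Let $z\in C_s$. Then $\varphi(s)>f$ if and only if some $y\in O_s$ certifies $\iota(z)$.*

*Proof* (a) Let $Q=\prod_k[\underline\theta_k,\overline\theta_k]$. In (3), replace $\theta_kw_k(x)$ by a variable $u_k$ with $\underline\theta_kw_k(x)\le u_k\le\overline\theta_kw_k(x)$. This gives a linear description.

(b) A certified scenario has no witness. Conversely, if $F>f$ on $Q$, then $0\notin P(Q,\mathbb R^n_+)$. Some $y$ is at least $1$ on this polyhedron. Since the polyhedron is invariant under adding $D$, we have $y\in Y$.

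(c) This follows from (3) and $w_k\ge0$.

(d) The inequality $\varphi(s)\le f$ says that some $x\ge0$ satisfies $r_i(\iota(z),x)\le0$ for $i\notin E$ and $s_ir_i(\iota(z),x)\le0$ for $i\in E$. Apply Farkas' lemma. $\square$

### 4.2 The homotopy type

**Lemma 2** *For every box $Q$, the set $S\cap Q$ is empty or contractible.*

*Proof* We first prove connectedness. Let $\theta^0,\theta^1\in S\cap Q$ have witnesses $x^0,x^1$. If $w_k(x^0)=0$, we can move $\theta^0_k$ to $\theta^1_k$ without changing $r(\theta^0,x^0)$, and symmetrically for $x^1$. So we may assume that $\theta^0_k=\theta^1_k$ whenever $w_k(x^0)w_k(x^1)=0$. Keep these coordinates constant. Put $x^t=(1-t)x^0+tx^1$, and for the other coordinates put

$$\theta^t_k=\frac{(1-t)w_k(x^0)\theta_k^0+t\,w_k(x^1)\theta_k^1}{w_k(x^t)}.$$

This is a path in $Q$. By (3), $r(\theta^t,x^t)=(1-t)r(\theta^0,x^0)+t\,r(\theta^1,x^1)\in-D$. Hence the path lies in $S$.

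Now use induction on $\dim Q$, the case of a point being trivial. Project the compact set $S\cap Q$ to a coordinate that is not constant on $Q$. The image is connected, so it is an interval. The fibres are contractible by induction, and (T1) applies. $\square$

**Lemma 3** *If $S\neq\emptyset$, the inclusion $S\cap U\to U$ is a homotopy equivalence.*

*Proof* Let

$$\Lambda=\{(\theta,\eta)\in U\times S:\ \|\theta-\eta\|_\infty=\operatorname{dist}_\infty(\theta,S)\}.$$

Each fibre of the projection $\Lambda\to U$ is a nonempty intersection of $S$ with a box. By Lemma 2 and (T1), this projection is a homotopy equivalence.

Given $(\theta,\eta)\in\Lambda$, move $\theta$ along the segment to $\eta$. By the triangle inequality, $\eta$ remains a nearest point of $S$. If $\theta\in S$, nothing moves. Otherwise the segment meets $S$ only at $\eta$, so it lies in $U$ by continuity of $F$. Thus $\Lambda$ deformation retracts onto $\{(\eta,\eta):\eta\in S\cap U\}$. The projection maps this set homeomorphically onto $S\cap U$. $\square$

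**Lemma 4** *The map $\iota$ restricts to a homotopy equivalence $K^>\to\{F>f\}$.*

*Proof* For $\rho>0$, let $\Omega_\rho$ be the compact semialgebraic set of triples $(\theta,y,z)\in\Theta\times Y\times[-1,1]^m$ such that

$$\|y\|\le\rho,\qquad y\text{ certifies }\theta,\qquad y_iz_i=|y_i|\ \text{ for all }i\in E.$$

For each such triple, $y$ also certifies $\iota(z)$, by Lemma 1(c). Let $U_\rho$ be the set of scenarios that have a certificate of norm at most $\rho$.

Forget first $z$ and then $y$. Both maps have convex fibres. By (T1), the projection $\Omega_\rho\to U_\rho$ is a homotopy equivalence.

Alternatively, forget first $\theta$ and then $y$. The first map has convex fibres. If $z$ lies in the relative interior of $C_s$, the fibre of the second map over $z$ is the convex set

$$\{y\in O_s:\ \|y\|\le\rho,\ y\text{ certifies }\iota(z)\},$$

which depends only on $s$. By Lemma 1(d), for all large $\rho$ it is nonempty exactly when $\varphi(s)>f$. So the projection $\Omega_\rho\to K^>$ is also a homotopy equivalence.

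Since $y$ certifies the whole segment from $\theta$ to $\iota(z)$, the maps $(\theta,y,z)\mapsto\theta$ and $(\theta,y,z)\mapsto\iota(z)$ are homotopic in $U_\rho$. Therefore $\iota:K^>\to U_\rho$ is a homotopy equivalence for all large $\rho$.

By continuity, every point of $\{F>f\}$ has a box neighbourhood in $\Theta$ on which $F>f$. By Lemma 1(b), one certificate serves this whole neighbourhood. Hence every compact subset of $\{F>f\}$ lies in some $U_\rho$. It follows that $\iota:K^>\to\{F>f\}$ is a weak homotopy equivalence, and Whitehead's theorem applies. $\square$

*Proof of Theorem 1* For small $\varepsilon>0$, we have $\varphi(s)\ge f_0$ if and only if $\varphi(s)>f_0-\varepsilon$. Consider the maps

$$\Theta^*\ \hookrightarrow\ \{F\ge f_0\}\ \hookrightarrow\ \{F>f_0-\varepsilon\}\ \xleftarrow{\ \iota\ }\ K(f_0). \tag{4}$$

The first is a homotopy equivalence by Lemma 3 with $f=f_0$. The second is one by (T2), applied to $\min\{1,\max\{f_0-F,0\}\}$. The third is one by Lemma 4 with $f=f_0-\varepsilon$. $\square$

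### 4.3 The homeomorphism type

Assume the hypotheses of Theorem 2, and let $\min F<f<\max F$. Let $M$ be the union of the faces of $\Theta$ that are disjoint from $S$. Since $S\ne\emptyset$, we have $M\subseteq\partial\Theta$.

**Lemma 5** *The links of $S$ and of $M$ in $\Theta$ are homeomorphic.*

*Proof* The idea is to thicken $S$ until it fills everything except a small neighbourhood of $M$, and to show that its frontier does not change on the way.

Put $X=[0,R]^n$. For $q\in\mathbb R^{p+1}$, obtain $q^+$ by replacing the negative entries with indices outside $E$ by zero. Then $q^+$ is the point of $q+D$ nearest to the origin in the Euclidean norm. It is also the gradient of the $C^1$ function $g(q)=\frac12\|q^+\|^2$. For a box $Q$, define

$$h(Q)=\min\{g(r(\eta,x)):\eta\in Q,\ x\in X\}.$$

By the boundedness hypothesis, $h(Q)=0$ exactly when $Q$ meets $S$.

For every minimizing pair $(\eta,x)$, the vector $y=r(\eta,x)^+$ is the point of the convex set $P(Q,X)$ nearest to the origin. So $y$ does not depend on the pair, and

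$$y^Tr(\eta,x')\ge\|y\|^2\quad\text{for all }x'\in X,\qquad\qquad \frac{\partial}{\partial\eta_k}g(r(\eta,x))=y_{i(k)}w_k(x). \tag{5}$$

Let $\tau(a,t)=(a+t)/(1+at)$ for $|a|\le1$ and $|t|<1$. Note that $\partial\tau/\partial a>0$. For $\lambda\in[0,1)$, define the box

$$Q_\lambda(\theta)=\{(\tau(\theta_k,\lambda u_k))_{k=1}^N: u\in[-1,1]^N\}.$$

We have $Q_0(\theta)=\{\theta\}$. If $|\theta_k|=1$, the $k$-th side is always $\{\theta_k\}$. Otherwise it grows strictly at both ends with $\lambda$ and exhausts $(-1,1)$.

Put $H(\theta,\lambda)=h(Q_\lambda(\theta))$. This function is continuous, semialgebraic and nonincreasing in $\lambda$. The associated vector $y(\theta,\lambda)$ is continuous, by uniqueness and compactness.

*Step 1. Choice of a regular level.* Call a minimizing pair $(\eta,x)$ for $Q_\lambda(\theta)$ *critical* if $y_{i(k)}w_k(x)=0$ for all $k$ with $|\theta_k|<1$. We claim that critical pairs give only finitely many values of $H$, as $\theta$ and $\lambda$ vary.

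For a critical pair, let $\theta^\circ$ be the center of the smallest face of $\Theta$ containing $\theta$. Put

$$I=\{i:y_i\ne0\},\qquad J=\{k:w_k(x)=0\},\qquad X_J=\{x'\in X:w_k(x')=0\text{ for }k\in J\}.$$

If $i(k)\in I$, then either $k\in J$ or $\eta_k=\theta_k=\theta^\circ_k$. Hence $r_i(\eta,x')=r_i(\theta^\circ,x')$ for all $i\in I$ and $x'\in X_J$. For $x'=x$ this value equals $y_i$. By (5) and the Cauchy–Schwarz inequality,

$$2H(\theta,\lambda)=\|y\|^2=\min_{x'\in X_J}\sum_{i\in I}r_i(\theta^\circ,x')^2 .$$

The right-hand side depends only on $\theta^\circ$, $I$ and $J$. This proves the claim.

Fix $\delta>0$ smaller than all positive critical values and smaller than $h(G)$ for all faces $G\subseteq M$. Take it also so small that $\{H(\cdot,0)=\delta\}$ is the link of $S$. Put $Z_\lambda=\{\theta:H(\theta,\lambda)=\delta\}$.

*Step 2. All $Z_\lambda$ are homeomorphic.* It suffices to prove this for $\lambda$ near a fixed $\lambda_0\in[0,1)$. The function $H$ is the minimum over $(u,x)\in[-1,1]^N\times X$ of

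$$\Psi(\theta,\lambda,u,x)=g\big(r((\tau(\theta_k,\lambda u_k))_k,\,x)\big).$$

By Danskin's theorem (Danskin 1967), the right derivative of $H(\cdot,\lambda)$ along a smooth curve with velocity $v$ is the minimum of $\nabla_\theta\Psi\cdot v$ over the minimizers.

Take $v_k(\theta)=(1-\theta_k^2)\,y_{i(k)}(\theta,\lambda_0)$. For $\theta\in Z_{\lambda_0}$ and every minimizer, (5) and Step 1 give

$$\nabla_\theta\Psi\cdot v=\sum_k(1-\theta_k^2)\,y_{i(k)}^2\,w_k(x)\,\frac{\partial\tau}{\partial a}(\theta_k,\lambda_0u_k)>0 .$$

By compactness, this expression stays positive when $y(\cdot,\lambda_0)$ in the definition of $v$ is replaced by a close polynomial approximation. The resulting field is smooth and tangent to all faces, so its flow preserves $\Theta$.

By compactness again, there are $\gamma,\kappa>0$ with the following property. For $|\lambda-\lambda_0|\le\gamma$, the function $H(\cdot,\lambda)$ increases at rate at least $\kappa$ along the flow within the band

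$$V=\{\theta:|H(\theta,\lambda_0)-\delta|\le\gamma\}.$$

So every orbit that meets $V$ crosses it once, from level $\delta-\gamma$ to level $\delta+\gamma$ of $H(\cdot,\lambda_0)$, in time at most $2\gamma/\kappa$.

Let $\lambda$ be so close to $\lambda_0$ that also $|H(\cdot,\lambda)-H(\cdot,\lambda_0)|<\gamma$ on $\Theta$. Then $Z_\lambda\subseteq V$, and each of these orbits meets $Z_\lambda$ exactly once. Sliding along orbits gives a bijection $Z_{\lambda_0}\to Z_\lambda$ with closed graph. The sets are compact, so it is a homeomorphism.

*Step 3. For $\lambda$ near $1$, $Z_\lambda$ is the link of $M$.* Suppose that $H(\theta,\lambda)=\delta$ and $\lambda'>\lambda$. By Step 1, a minimizing pair has $y_{i(k)}w_k(x)\ne0$ for some $k$ with $|\theta_k|<1$. Within $Q_{\lambda'}(\theta)$ we can move $\eta_k$ in either direction, so (5) gives $H(\theta,\lambda')<\delta$.

Define

$$\alpha(\theta)=1-\inf\{\lambda\in[0,1):H(\theta,\lambda)\le\delta\},\qquad\text{with }\inf\emptyset=1 .$$

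By the preceding paragraph,

$$\{\alpha\ge1-\lambda\}=\{H(\cdot,\lambda)\le\delta\}\quad(0\le\lambda<1),\qquad\{\alpha>1-\lambda\}=\{H(\cdot,\lambda)<\delta\}\quad(0<\lambda<1).$$

The former sets are closed and the latter are open. So the semialgebraic function $\alpha$ is continuous, and $\{\alpha=1-\lambda\}=Z_\lambda$ for $0<\lambda<1$.

As $\lambda\to1$, the value $H(\theta,\lambda)$ decreases to $h(G)$, where $G$ is the smallest face containing $\theta$. This limit exceeds $\delta$ if $G\subseteq M$, and is zero otherwise. Thus the zero set of $\alpha$ is $M$. By (T2), $Z_\lambda$ is the link of $M$ for $\lambda$ near $1$. Since $Z_0$ is the link of $S$, Step 2 finishes the proof. $\square$

**Lemma 6** *The polyhedron $M$ collapses to $\iota(K^>)$.*

*Proof* For $0\le\ell\le N$, let $M_\ell$ consist of the faces $G$ of $\Theta$ that are certified by a single $y$ with

$$y_{i(k)}\theta_k=|y_{i(k)}|\qquad\text{for all }\theta\in G\text{ and }k\le\ell. \tag{6}$$

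These are decreasing subcomplexes, and $M_0=M$ by Lemma 1(b). We first show that $M_{\ell-1}$ collapses to $M_\ell$.

Put $i=i(\ell)$. Consider three faces $G^-,G^+,G^0$ that agree in all other coordinates and whose $\ell$-th sides are $\{-1\}$, $\{1\}$, $[-1,1]$. Let $Y^-,Y^+,Y^0$ be the convex sets of their certificates satisfying (6) for $k<\ell$. Then $Y^0\subseteq Y^-$. By Lemma 1(c), every $y\in Y^-$ with $y_i\ge0$ lies in $Y^0$.

The face $G^-$ is in $M_{\ell-1}$ but not in $M_\ell$ exactly when $Y^-\neq\emptyset$ and $y_i>0$ on $Y^-$. We claim that this is equivalent to

$$Y^0\ne\emptyset\quad\text{and}\quad y_i>0\text{ on }Y^0. \tag{7}$$

The first condition gives $Y^0=Y^-$, and hence (7). Conversely, assume (7) and suppose that $Y^-$ contains a point with $y_i\le0$. By convexity it contains one with $y_i=0$. That point lies in $Y^0$, a contradiction.

Symmetrically, $G^+$ is in $M_{\ell-1}$ but not in $M_\ell$ exactly when $Y^0\neq\emptyset$ and $y_i<0$ on $Y^0$. The face $G^0$ is in $M_{\ell-1}$ but not in $M_\ell$ exactly when $Y^0\ne\emptyset$ and $y_i\neq0$ on $Y^0$. By convexity, this means that exactly one of the two previous cases occurs.

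So the faces of $M_{\ell-1}$ outside $M_\ell$ split into pairs $(G^\pm,G^0)$. Remove the pairs in order of decreasing dimension. When a pair is reached, $G^0$ is the only remaining face properly containing $G^\pm$. Each removal is therefore an elementary collapse.

It remains to collapse $M_N$. Write $\Theta=\prod_iB_i$, where $B_i$ is the cube of the coordinates in row $i$, omitting crisp rows. Let $\Delta_i$ be the diagonal $[-e,e]$ of $B_i$ if $i\in E$, and the vertex $e$ otherwise. The cube $B_i$ collapses to $\Delta_i$.

Suppose that the $i$-th block of $\theta\in M_N$ is outside $\Delta_i$. Then (6) forces $y_i=0$, so this block can be replaced by any point of $B_i$ without leaving $M_N$. Hence $M_N$ is the union of a product $L\times B_i$ and a polyhedron whose $i$-th blocks lie in $\Delta_i$. We may collapse $L\times B_i$ to $L\times\Delta_i$, and the same structure persists for the other rows.

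Treating all rows in turn leaves $M_N\cap\prod_i\Delta_i$. By Lemma 1(d), this is $\iota(K^>)$. $\square$

*Proof of Theorem 2* By (T3), after excluding finitely many demands we may assume that $f=f_0$ has the following properties: it lies strictly between $\min F$ and $\max F$, it differs from all $\varphi(s)$, and $\Theta^*$ is homeomorphic to $\{F=f+\varepsilon\}$ for small $\varepsilon>0$.

Then $K^>=K(f_0)$, which is nonempty by Lemma 4. By (T2), applied to $\max\{F-f,0\}$, the set $\Theta^*$ is homeomorphic to the link of $S$. By Lemma 5, it is homeomorphic to the link of $M$.

To compute this link, write $\theta=tu$ with $u\in\partial\Theta$ and $t\in[0,1]$, and put

$$\beta(\theta)=1-t+t\operatorname{dist}_\infty(u,M).$$

This function is continuous and semialgebraic, with zero set $M$. For $0<\varepsilon<1$, radial projection maps $\{\beta=\varepsilon\}$ homeomorphically onto $\{u\in\partial\Theta:\operatorname{dist}_\infty(u,M)\le\varepsilon\}$. For small $\varepsilon$, this is a regular neighbourhood of $M$ in $\partial\Theta$.

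A regular neighbourhood of a polyhedron in a sphere is also a regular neighbourhood of any subpolyhedron to which it collapses (Rourke and Sanderson 1972, Chap. 3). Lemma 6 completes the proof. $\square$

### 4.4 Inspecting the whole optimal parameter set

The maps (4) match the components of $\Theta^*$ with those of $K(f_0)$. This correspondence is effective.

**Corollary 1** *Let $F$ be continuous and $\min F\le f_0\le\max F$.*

*(a) The set $\Theta^*$ has at most $2^m$ components, and this bound is attained. It is contractible if $m=0$. If $m\ge1$, its homology vanishes in degrees $\ge m$.*

*(b) Let $\theta\in\Theta^*$, and let $s$ be the sign vector of the multipliers of the $m$ equations in any dual optimal solution for $\theta$. Then $C_s\subseteq K(f_0)$, and $\theta$ lies in the component corresponding to that of $C_s$.*

*(c) For rational data and a given vertex $s$ of $K(f_0)$, a rational point of the corresponding component of $\Theta^*$ is computable in polynomial time. Hence, for fixed $m$, the homology of $\Theta^*$ and one point of each component are computable in polynomial time.*

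*Proof* (a) This follows from Theorem 1 and Example B.

(b) Let $y$ be the dual solution. The vector $(1,y)/\varepsilon$ certifies $\theta$ at level $f=f_0-\varepsilon$. By Lemma 1(c), it certifies the segment from $\theta$ to $\iota(s)$. Now use Lemma 1(d) and (4).

(c) Put $f=f_0$. We have $F(\iota(s))\ge\varphi(s)\ge f_0$. The linear system in the proof of Lemma 1(a) yields a rational point of $S$ in polynomial time. Walk from $\iota(s)$ to this point, changing one coordinate at a time. By continuity, the first point of the walk that lies in $S$ belongs to $\Theta^*$. It is joined to $\iota(s)$ within $\{F\ge f_0\}$, so it lies in the required component.

To compute this point, first test whether $\iota(s)\in S$. If not, find the first segment of the walk that meets $S$, using at most $N$ linear programs. Let $k$ be the coordinate varying on this segment. Every witness for a point of the segment has $w_k(x)>0$, since otherwise the initial point of the segment would lie in $S$. So the required coordinate is the minimum or maximum of $u_k/w_k(x)$ over a rational polyhedron. This linear-fractional problem reduces to one linear program (Charnes and Cooper 1962).

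Finally, $K(f_0)$ is obtained from $3^m$ linear programs. $\square$

Part (c) gives exact solutions and needs no Lipschitz constant, in contrast to the step bound for binary search in Černý and Hladík (2015).

## 5 Conclusion

For programs of the form (1) with a continuous optimal value function, the homotopy type of the optimal parameter set is that of the demand complex, and every nonempty subcomplex of the $m$-cube occurs. With uniformly bounded optimal solutions, the embedded complex also determines the homeomorphism type, for all but finitely many attainable demands. The number of equations containing intervals bounds the topological complexity, regardless of the numbers of variables, inequalities and optimal bases.

We do not know whether the boundedness hypothesis in Theorem 2 can be removed. We also have not treated programs that combine interval equations with free variables whose columns contain intervals. Lemma 2 fails for them, so a different description is needed.
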